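\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\avec}{{\bf a}}
\newcommand{\evec}{{\bf e}}
\newcommand{\fvec}{{\bf f}}
\newcommand{\gvec}{{\bf g}}
\newcommand{\hvec}{{\bf h}}
\newcommand{\kvec}{{\bf k}}
\newcommand{\pvec}{{\bf p}}
\newcommand{\uvec}{{\bf u}}
\newcommand{\vvec}{{\bf v}}
\newcommand{\wvec}{{\bf w}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{On the Size of Error-Correcting Boolean Threshold Autoencoders
for Arbitrary Sets of Vectors}
\author{Claude}
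\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any $n$ binary vectors of dimension $D<n$ are known to have a Boolean threshold
autoencoder with $O(\sqrt{Dn})$ nodes, provided that its input is free of errors.
We show that, over a wide range of dimensions, the same number of nodes
suffices to correct adversarial errors, with no assumption on the vectors.
Fix $\rho<1/2$ and $\eps>0$, and let
$n^{\rho/(2-3\rho)+\eps}\leq D\leq n^{1-\eps}$.
For every set of $n$ vectors we construct a feed-forward autoencoder with
$O(\sqrt{Dn})$ nodes, $\lceil\log n\rceil$ middle nodes, and weights in
$\{-1,0,1\}$. It restores each vector from every input whose distance from it
is at most $\rho$ times its distance to the closest other vector.
For such weights this size is optimal, already for the encoder, and for
arbitrary weights it is optimal up to a factor $O(\sqrt{\log n})$.
Constant depth can be had at the price of a factor $n^{\eps}$.
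The main step is a network with far fewer than $n$ nodes that replaces its input
by a vector with a short description while nearly preserving all $n$
correlations with the stored vectors.

{\bf Keywords:}
Neural networks, threshold functions, denoising autoencoders,
associative memory, regularity lemma.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How many nodes a neural network needs for a given task is a classical question
in both machine learning and circuit complexity \cite{anthony01,siu95}.
For an \emph{autoencoder} \cite{ackley85,hinton06} the task is to compress data.
Its first part, the \emph{encoder}, produces a short code for the input, and
its second part, the \emph{decoder}, rebuilds the data from the code.
A useful code should not be destroyed by a small change of the input.
Accordingly, a \emph{denoising} autoencoder \cite{vincent08} is asked to return
the original data when it receives a corrupted copy, which is also what is asked
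of an associative memory \cite{hopfield82}.

For uncorrupted inputs the size of an autoencoder is fairly well understood in
the model of layered \emph{Boolean threshold networks}.
For $n$ binary vectors of dimension $D<n$ and codes of length
$d=\lceil\log n\rceil$, the following are known:
\begin{itemize}
\item an encoder with $O(\sqrt n+D)$ nodes, due to Melkman et al.\ \cite{melkman20};
\item a decoder with $O(\sqrt{Dn})$ nodes, due to Akutsu and Melkman \cite{akutsu21};
\item an $\Omega(\sqrt{Dn/d})$ lower bound on the decoder when $D>3d$ \cite{akutsu21}.
\end{itemize}
Akutsu and Melkman also considered errors in the \emph{output}, and asked for
lower bounds on the encoder.
Their results promise nothing when there are errors in the \emph{input}.
The encoder above locates an exact integer key in a sorted list,
and a corrupted key may be anywhere in that list.

Input errors can be corrected by devoting one node to each stored vector,
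as in the Hamming net \cite{lippmann87}.
The models of Krotov and Hopfield \cite{krotov20} likewise store at most
one vector per hidden node.
The network of \cite{kafraj26} has many more stable patterns,
but these are combinations of a few basic ones rather than a prescribed set.
Hoover et al.\ \cite{hoover24} replace the individual hidden nodes by random
features and bound the resulting approximation error.
For ReLU networks on real data, robust memorization was studied in
\cite{egosi25,kim25}; the bound of \cite{kim25} for a radius proportional to the
separation is $\tilde O(nD^2)$ parameters.
To our knowledge, it was not known whether a feed-forward network that corrects
errors in \emph{arbitrary} data can be as small as one that merely stores them.

We show that it can.
Call an autoencoder \emph{$\rho$-robust} if it restores each stored vector from
any $\rho\Delta$ or fewer errors, where $\Delta$ is the distance from that vector
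to the closest other one. Let $0<\rho<1/2$, $\eps>0$, and
\[
\mu=\frac{1-\rho}{2-3\rho}\in\Bigl(\frac12,1\Bigr).
\]
Our main result (Theorem~\ref{thm:main}) is that \emph{every} set of $n$ vectors
of dimension $D\leq n^{1-\eps}$ has a $\rho$-robust autoencoder with
$\lceil\log n\rceil$ middle nodes, weights in $\{-1,0,1\}$, and
\[
O\bigl(\sqrt{Dn}+n^{\mu+\eps}\bigr)
\]
nodes. For example, if $\rho=1/4$ then the size is $O(\sqrt{Dn})$ for
$n^{0.21}\leq D\leq n^{0.99}$.
The vectors may be correlated or clustered in any way, and their distances may
be of different orders of magnitude.
The depth is $O(n^\eps)$, and it becomes constant if $\sqrt{Dn}$ is replaced
by $n^\eps\sqrt{Dn}$.
We also prove that, with these weights and this code length, the encoder alone
needs $\Omega(\sqrt{Dn})$ nodes. So in the presence of errors, encoding is as
expensive as decoding.

The construction has two parts.
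The first (Section~\ref{sec:test}) tests whether a group of stored vectors contains
one that is strongly correlated with the input.
It builds on Valiant's method of powering correlations, sampling monomials and
grouping vectors \cite{valiant15}, developed further in \cite{karppa15},
and on the estimation of norms by random projections \cite{alon99}.
This part is enough for nearly orthogonal vectors.
For arbitrary vectors it gives only about $(Dn)^{\mu}$ nodes, because the cost of
telling similar vectors apart and the cost of being correct on exponentially
many inputs multiply.
The latter requirement is a known difficulty for randomized near neighbor search
\cite{kapralov24,andoni26}.

The second part (Section~\ref{sec:surrogate}) makes these two costs add instead.
With $O(\sqrt{Dn})$ nodes, it replaces the input by a \emph{surrogate} that has
almost the same correlation with every stored vector but is described by $n^\eps$ bits.
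The existence of a surrogate is an instance of the weak regularity lemma
\cite{frieze99,trevisan09}; a regularity lemma has also been applied to
proximity problems in \cite{ov26}.
The new point is that a surrogate can be \emph{found} by a network that is much
too small to compute the $n$ correlations.

\section{Preliminaries}
\label{sec:pre}

We use the model of \cite{melkman20,akutsu21}.
In a \emph{Boolean threshold network} (BTN), each node other than an input node
computes a function $[\avec\cdot\xvec\geq\theta]$ of the preceding layer,
with integer weights $\avec$ and an integer threshold $\theta$.
The \emph{size} is the number of these nodes, and the \emph{depth} is the number of
layers that they form.
A \emph{unit} BTN is one whose weights all lie in $\{-1,0,1\}$.

Let $X_n=\{\xvec^0,\ldots,\xvec^{n-1}\}$ consist of $n\geq2$ different vectors in
$\{0,1\}^D$, let $\dist$ denote the Hamming distance, and put
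\[
\Delta_i=\min_{j\neq i}\dist(\xvec^i,\xvec^j),\qquad
U_i=\{\xvec:\dist(\xvec,\xvec^i)\leq\rho\Delta_i\}.
\]

\begin{definition}
An encoder $\fvec:\{0,1\}^D\to\{0,1\}^d$ and a decoder
$\gvec:\{0,1\}^d\to\{0,1\}^D$, both computed by BTNs, form a
\emph{$\rho$-robust autoencoder} for $X_n$ if $\gvec(\fvec(\xvec))=\xvec^i$
for every $i$ and every $\xvec\in U_i$.
The $d$ output nodes of $\fvec$ are the \emph{middle nodes}.
\end{definition}

For $\rho=0$ this is the perfect autoencoder of \cite{melkman20}.
The sets $U_i$ are disjoint for $\rho<1/2$, but they may intersect for $\rho=1/2$.

\begin{example}
For $X_2=\{(0,0,0),(1,1,1)\}$, the encoder $z=[x_0+x_1+x_2\geq2]$ and the
decoder $(z,z,z)$ are $1/3$-robust.
The encoder $z=x_0$ gives an autoencoder that is perfect but not $1/3$-robust.
\end{example}

From now on we identify the bits $0,1$ with the signs $-1,+1$ whenever convenient.
This changes only the thresholds of a BTN.
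For vectors of dimension $q$, the \emph{correlation} is
$\ip{\uvec}{\vvec}=\uvec\cdot\vvec/q$.
Norms are not normalized: $\|\cdot\|$ is the Euclidean or operator norm,
and $\|\cdot\|_F$ is the Frobenius norm. We write $\log$ for $\log_2$.
The parameters $\rho,\eps,\alpha,\eta$ are fixed, constants may depend on them,
and $n$ is sufficiently large.

The following tools all use unit weights.
\begin{itemize}
\item[(T1)] An acyclic network of constant depth can be made layered by inserting
copy nodes. This multiplies the number of nodes, inputs included, by a constant.
\item[(T2)] A product of $t$ signs, that is, a parity, takes $t+1$ nodes in depth 2:
compare the number of ones with $1,\ldots,t$ and take the alternating sum of the results.
\item[(T3)] Given $J$ flags and a fixed $j$, $O(J)$ nodes in constant depth
\emph{select} the $j$th raised flag, or the last position if there is no such flag.
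To do so, compare the number of raised flags before each position with $j-1$.
The result is a vector with exactly one 1, from which OR nodes can write out any
string attached to the selected position.
\item[(T4)] For any table of $2^d$ strings of length $q=O(2^d)$,
$O(\sqrt{q2^d})$ nodes in constant depth map a $d$-bit index to its entry.
This is the decoder of \cite[Section~4]{akutsu21}, with its parameter $B$ a power of two.
\end{itemize}

Let $B$ be a power of two with $2\leq B\leq2^d$.
A \emph{window} is a set of $\log B$ of the $d$ bit positions.
The values of these bits divide the indices $0,\ldots,2^d-1$ into $B$ groups of size $2^d/B$.
We will use a few, possibly overlapping, windows that cover all positions.
Given one group for each window, we \emph{assemble} an index by taking each bit from
the first window that contains it.
If the groups have a common index, this is the index obtained.

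Finally, a vector $\vvec\in[-1,1]^q$ is \emph{represented} by a rectangular array of
signs with $q$ rows if the average of row $j$ is $v_j$.
A sign vector represents itself.
A \emph{random monomial} $\omega$ of degree $t$ is a list of $t$ independent, uniformly
random positions of the array.
Let $\omega(\vvec)$ be the product of the signs at these positions.
For $\yvec\in\{\pm1\}^q$, let $\omega(\yvec)$ be the product of the coordinates
of $\yvec$ in the corresponding rows. Then
\begin{equation}
\label{eq:monomial}
\E\,[\omega(\vvec)\,\omega(\yvec)]=\ip{\vvec}{\yvec}^t .
\end{equation}

\section{Lower Bounds on the Size of a Robust Autoencoder}
\label{sec:lower}

We first determine the size to aim for.
Part (a) below is a counting argument like that of \cite{akutsu21}, except that it
needs no narrow middle layer.
Part (b) combines counting with concentration of measure, following the idea of
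Bubeck and Sellke \cite{bubeck21}.

\begin{theorem}
\label{thm:lower}
For $0<\rho<1/2$ there are constants $c,C>0$ with the following property.
Let $C\log n\leq D\leq n$, and choose the vectors of $X_n$ independently and uniformly.
With probability $1-o(1)$, every $\rho$-robust autoencoder for $X_n$ satisfies:
\begin{itemize}
\item[(a)] its size is at least $c\sqrt{Dn/\log n}$, whatever $d$ and the weights are;
\item[(b)] if $d=\lceil\log n\rceil$ and the encoder is a unit BTN, then the size of
the encoder is at least $c\sqrt{Dn}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Hoeffding's inequality, all $\Delta_i$ are at least $D/3$ except with probability
$n^2e^{-D/18}=o(1)$.
Hence it suffices to bound the probability that a small network corrects
$r=\lfloor\rho D/3\rfloor$ errors in every $\xvec^i$.

(a) Let $\tilde\xvec^i$ be $\xvec^i$ with its first $r$ bits set to 0, and condition on all
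$\tilde\xvec^i$. On these $n$ inputs the network has to output the $nr$ erased bits,
which are uniformly random.
Suppose it has at most $N$ nodes. Then $N\geq D$, because of the output nodes.
Once the values of the earlier nodes are fixed, a node with at most $2N$ inputs has at
most $2n^{2N}$ possible lists of values on the $n$ inputs \cite{cover65}.
So all such networks together produce $2^{O(N^2\log n)}$ lists of outputs.
For $N\leq c\sqrt{Dn/\log n}$ and small $c$, this is $o(2^{nr})$.

(b) Fix a mapping $\fvec:\{0,1\}^D\to\{0,1\}^d$, and let $T(\xvec)$ be the image of the
ball of radius $r$ around $\xvec$.
Call $\xvec$ \emph{deep} if $|T(\xvec)|\leq3$ and $\fvec^{-1}(T(\xvec))$ is at most
half of the cube.
For a uniformly random $\xvec$ and a nonempty set $S$, the bounded differences
inequality \cite{boucheron13}, applied to both tails of $\dist(\xvec,S)$, gives
\[
\Pr(\xvec\in S)\,\Pr(\dist(\xvec,S)\geq r)\leq e^{-r^2/D}.
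\]
Take for $S$ the complement of $\fvec^{-1}(T)$, and sum over the at most $(2n)^3$
possible sets $T$. It follows that $\xvec$ is deep with probability at most
$16n^3e^{-r^2/D}$.

If $\fvec$ is the encoder of a network that corrects $r$ errors, the sets
$T(\xvec^i)$ are disjoint.
As there are fewer than $2n$ codes, more than $n/2$ of these sets have at most
three elements, and at most one has a preimage larger than half of the cube.
Thus at least $n/2-1$ of the $\xvec^i$ are deep.
For large $C$, this has probability at most
\[
2^n\bigl(16n^3e^{-r^2/D}\bigr)^{n/2-1}=2^{-\Omega(Dn)} .
\]
Unit BTNs with at most $N$ nodes compute $2^{O(N(N+D))}$ mappings.
Since $D\leq\sqrt{Dn}$, this is $2^{O(cDn)}$ for $N\leq c\sqrt{Dn}$ and $c\leq1$.
A union bound completes the proof.
\end{proof}

{\bf Remarks:}
\begin{itemize}
\item Neither part uses the layers, so both apply to acyclic networks of any depth.
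\item If the weights are bounded by $n^{O(1)}$ and $D\leq n/\log n$, the count in (b)
becomes $2^{O(N(N+D)\log n)}$, and the encoder needs $\Omega(\sqrt{Dn/\log n})$ nodes.
\end{itemize}

\section{Testing $B$ Groups with $O(n/B+BD)$ Nodes}
\label{sec:test}

The decoder of \cite{akutsu21} has a layer of about $n/B$ nodes followed by a layer
of $BD$ nodes. In this section we build a network of the same shape that tells,
for each of $B$ groups of vectors, whether one member stands out as similar to the input.
We work in a general setting because the network will be used in three ways.

Let a set of at most $n$ indices be divided into $B\leq n$ groups of size at most $m$,
and let $Z$ be a finite set of possible inputs.
Let $\omega$ be a random variable with finitely many values, which determines a sign
$\phi_\omega(z)$ for each $z\in Z$ and a sign $\psi_\omega(i)$ for each index $i$.
The \emph{score} of $i$ and the score vector of a group $G$ are
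\[
k_i(z)=\E\,[\phi_\omega(z)\psi_\omega(i)],\qquad \kvec_G(z)=(k_i(z))_{i\in G}.
\]
Given $0<s\leq1$ and $K\geq1$, we say that $G$ is
\begin{itemize}
\item \emph{peaked} at $z$ if $\|\kvec_G(z)\|_\infty\geq s$ and
$\|\kvec_G(z)\|\leq K\|\kvec_G(z)\|_\infty$;
\item \emph{silent} at $z$ if $\|\kvec_G(z)\|\leq s/100$.
\end{itemize}

\begin{lemma}
\label{lem:test}
Let $b=\lceil\log(2n|Z|)\rceil$. There are values $\omega_1,\ldots,\omega_A$, where
\[
A=\bigl\lceil C_0K^2s^{-2}\log(2/s)\,(m+b\log n)\bigr\rceil
\]
for an absolute constant $C_0$, and a unit BTN of depth 2 and size $O(Bb)$ with the
following property. For every $z\in Z$, on input
$\phi_{\omega_1}(z),\ldots,\phi_{\omega_A}(z)$ it flags all groups that are peaked at $z$
and no group that is silent at $z$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing what the members of a group have in common.}
For a group $G$ let $\boldsymbol\psi=(\psi_\omega(i))_{i\in G}$ and
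$\Gamma=\E\,\boldsymbol\psi\boldsymbol\psi^\top$.
Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\Gamma$
with eigenvalue at most $4K^2$, and put $\pvec_G(\omega)=\Pi\boldsymbol\psi$.
The diagonal entries of $\Gamma$ equal 1, so its trace is at most $m$. Hence
\begin{equation}
\label{eq:p}
\|\pvec_G\|^2\leq m,\qquad
\|\E\,\pvec_G\pvec_G^\top\|\leq4K^2,\qquad
\|\E\,\pvec_G\pvec_G^\top\|_F\leq2K\sqrt m .
\end{equation}
Moreover, $\E\,[\phi_\omega(z)\pvec_G(\omega)]=\Pi\kvec$, where $\kvec=\kvec_G(z)$.
For a silent group this vector has norm at most $s/100$.
For a peaked group, choose $i$ with $|k_i|=\|\kvec\|_\infty$.
The $i$th unit vector satisfies $4K^2\|\evec_i-\Pi\evec_i\|^2\leq\Gamma_{ii}=1$, and so
\[
\|\Pi\kvec\|\geq|\kvec\cdot\Pi\evec_i|\geq|k_i|-\frac{\|\kvec\|}{2K}\geq\frac s2 .
\]

\emph{Step 2: one sample for all groups and all inputs.}
Consider the pairs $(G,F)$ in which $F(\omega)$ is either the scalar $\phi_\omega(z)$ for
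some $z\in Z$, or the row vector $\pvec_G(\omega)^\top/\sqrt m$.
There are at most $2^b$ pairs, and always $\|F\|\leq1$.
Draw $\omega_1,\ldots,\omega_A$ independently, and put
\begin{align*}
\Theta&=\max_{G,F}\Bigl\|\frac1A\sum_a\pvec_G(\omega_a)F(\omega_a)-\E\,\pvec_GF\Bigr\|_F,\\
\Lambda&=\max_G\Bigl\|\sum_a\pvec_G(\omega_a)\pvec_G(\omega_a)^\top\Bigr\|.
\end{align*}
The matrix Chernoff inequality \cite[Theorem~5.1.1]{tropp15} states that a sum $S$ of
independent positive semidefinite matrices of order at most $n$ and norm at most $m$
satisfies $\E\|S\|\leq(e-1)\|\E S\|+m\ln n$.
Applied to block diagonal matrices with one block per group, it gives
$\E\Lambda\leq7K^2A+m\ln n$.

Let $\xi_1,\ldots,\xi_A$ be independent standard normal variables.
Symmetrization and comparison of random signs with normal variables \cite{ledoux91} give
\[
\E\,\Theta\leq\frac{\sqrt{2\pi}}{A}\,
\E\max_{G,F}\Bigl\|\sum_a\xi_a\,\pvec_G(\omega_a)F(\omega_a)\Bigr\|_F .
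\]
For fixed $\omega_a$, each norm on the right has mean at most $\sqrt{Am}$.
It is also a $\sqrt\Lambda$-Lipschitz function of $(\xi_a)$.
Indeed, the sum is the product of the matrix with columns $\pvec_G(\omega_a)$,
whose operator norm is at most $\sqrt\Lambda$, and the matrix with rows $\xi_aF(\omega_a)$.
By Gaussian concentration \cite{boucheron13}, the maximum of $2^b$ such functions has
mean at most $\sqrt{Am}+\sqrt{2b\Lambda}$. Therefore
\[
\E\,\Theta\leq\sqrt{2\pi}\left(\sqrt{\frac mA}
+\sqrt{\frac{14K^2b}{A}+\frac{2mb\ln n}{A^2}}\right)\leq\frac s{100}
\]
when $C_0$ is large. Fix a sample with $\Theta\leq s/100$.

For a given $G$ and $z$, write $\pvec_a=\pvec_G(\omega_a)$, $\phi_a=\phi_{\omega_a}(z)$,
and $\hat\kvec=\frac1A\sum_a\phi_a\pvec_a$.
Then $\|\hat\kvec\|\geq0.49s$ if $G$ is peaked, and $\|\hat\kvec\|\leq0.02s$ if $G$ is silent.
The second kind of $F$, together with (\ref{eq:p}), gives
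\begin{equation}
\label{eq:frob}
\sum_{a,a'}(\pvec_a\cdot\pvec_{a'})^2=\Bigl\|\sum_a\pvec_a\pvec_a^\top\Bigr\|_F^2
\leq9K^2mA^2 .
\end{equation}

\emph{Step 3: estimating $\|\hat\kvec\|$ with unit weights.}
We define a random node for $G$, whose distribution does not depend on $z$.
Take a standard normal vector $\boldsymbol\nu\in\mathbb R^G$ and further independent
standard normal variables $\nu'_a$, and put
\[
\zeta_a=\frac{\boldsymbol\nu\cdot\pvec_a}{\sqrt m}
+\sqrt{1-\frac{\|\pvec_a\|^2}{m}}\;\nu'_a .
\]
Each $\zeta_a$ is standard normal, and $\E\,\zeta_a\zeta_{a'}=\pvec_a\cdot\pvec_{a'}/m$
for $a\neq a'$.
Define $T>0$ by $10K^2e^{-T^2/2}=(s/3000)^2$, so that $T^2=O(\log(2K/s))$.
Let $\clip(\zeta)$ be the point of $[-T,T]$ closest to $\zeta$.
Given the normal variables, choose the weights $w_a\in\{\pm1\}$ independently,
with mean $\clip(\zeta_a)/T$. The node fires if
\[
V=\frac{T\sqrt m}{A}\sum_aw_a\phi_a\geq\frac s{10}.
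\]

Write $\clip(\zeta)=\beta\zeta+r(\zeta)$, where
$\beta=\E\,[\zeta\clip(\zeta)]=\Pr(|\zeta|\leq T)\in[0.9,1]$ for a standard normal $\zeta$.
As $\beta\zeta$ is the best linear approximation,
$\E\,r(\zeta)^2\leq\E(\clip(\zeta)-\zeta)^2\leq e^{-T^2/2}$.
The function $r$ is odd and orthogonal to $\zeta$, so its Hermite expansion starts in degree 3.
Consequently
$|\E\,r(\zeta_a)r(\zeta_{a'})|\leq(\E\,\zeta_a\zeta_{a'})^2e^{-T^2/2}$.
Now $V-\beta\,\boldsymbol\nu\cdot\hat\kvec$ is the sum of the three terms
\begin{gather*}
\frac{\beta\sqrt m}{A}\sum_a\phi_a\sqrt{1-\|\pvec_a\|^2/m}\;\nu'_a,\qquad
\frac{\sqrt m}{A}\sum_a\phi_a\,r(\zeta_a),\\
\frac{\sqrt m}{A}\sum_a\phi_a\bigl(Tw_a-\clip(\zeta_a)\bigr).
\end{gather*}
Their second moments are at most $m/A$, $(m/A+9K^2)e^{-T^2/2}$ by (\ref{eq:frob}),
and $T^2m/A$, respectively. For large $C_0$ each is at most $(s/3000)^2$.
Hence $|V-\beta\,\boldsymbol\nu\cdot\hat\kvec|\leq s/100$ with probability at least $0.99$.

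The variable $\boldsymbol\nu\cdot\hat\kvec$ is normal with mean 0 and standard deviation
$\|\hat\kvec\|$. Thus the node fires with probability at least
$\Pr(\zeta\geq1/4)-0.01\geq0.39$ if $G$ is peaked, and at most
$\Pr(\zeta\geq4.5)+0.01\leq0.02$ if $G$ is silent.
Take $20b$ independent such nodes for each group, and flag the group if at least
$4b$ of them fire.
By Hoeffding's inequality, a given pair $(G,z)$ is treated wrongly with probability at
most $e^{-40(0.18)^2b}<2^{-b}$.
There are fewer than $2^b$ pairs, so some choice of weights is right for all of them.
\end{proof}

\section{Surrogates with Short Descriptions}
\label{sec:surrogate}

In this section $\alpha,\eta\in(0,1)$ are fixed, $n=2^d$, and $\log n\leq q\leq n^{1-\alpha}$.
The vectors $\yvec^0,\ldots,\yvec^{n-1}\in\{\pm1\}^q$ are arbitrary, and need not be different.
We will map each $\uvec\in\{\pm1\}^q$ to a vector $\hvec$ with a short description such that
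$|\ip{\uvec-\hvec}{\yvec^i}|\leq\eta$ for all $i$.

As in \cite{trevisan09}, we repeatedly move $\hvec$ in the direction of a vector that is
correlated with $\uvec-\hvec$. The difficulty is to find such a vector.
Lemma~\ref{lem:test} cannot be used directly, because a group that contains many
correlated vectors is not peaked.
But when there are many, a small sample contains one of them.
We therefore alternate between a cheap search in a sample and a search among all the vectors.

Put $\delta=\alpha/200$ and $M=1+280/\delta$.
Let $B$ and $L$ be the least powers of two with $B\geq\sqrt{n/q}$ and $L\geq n^\delta$,
and let $m=n/B$. Then
\begin{equation}
\label{eq:params}
B\geq n^{\alpha/2},\qquad m\leq\sqrt{qn},\qquad Bq\leq4m,\qquad qL^{54}=O(m).
\end{equation}

\subsection{A Sample that Controls All Groups}

\begin{lemma}
\label{lem:sample}
Let $R$ be a power of two with $16\leq R\leq L$, and let $t\geq3$ satisfy $(R/8)^t\geq n$.
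There are a list $Y$ of $mL^4$ of the vectors $\yvec^i$ and a division of the indices into
$B$ groups of size $m$ with the following property.
If $\vvec\in[-1,1]^q$ is \emph{clean}, meaning that $|\ip{\vvec}{\yvec}|\leq1/R$ for all
$\yvec\in Y$, then every group $G$ satisfies
\[
\sum_{i\in G}|\ip{\vvec}{\yvec^i}|^t\leq M .
\]
\end{lemma}

\begin{proof}
For $0<\tau\leq1$ let $H_\tau$ be the set of all sums of at most $\tau^{-2}$ terms
of the form $\pm\tau\yvec^i$. Then $|H_\tau|\leq n^{2/\tau^2}$.
For every $\vvec\in[-1,1]^q$ there is $\vvec_\tau\in H_\tau$ with
\begin{equation}
\label{eq:net}
|\ip{\vvec-\vvec_\tau}{\yvec^i}|\leq\tau\quad\mbox{for all $i$}.
\end{equation}
To see this, start from $\vvec_\tau=0$ and add $\pm\tau\yvec^i$ as long as some $i$
violates (\ref{eq:net}).
With the right sign, each addition lowers $\ip{\vvec-\vvec_\tau}{\vvec-\vvec_\tau}$
by at least $\tau^2$, and this quantity is initially at most 1.

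Write $S(\wvec,\sigma)=\{i:|\ip{\wvec}{\yvec^i}|>\sigma\}$, and call a set of indices
\emph{small} if it has at most $B/L=n/(mL)$ elements.
Choose the indices of $Y$ independently and uniformly.
They miss a given set that is not small with probability at most $e^{-L^3}$.
Since $n^{2R^2}e^{-L^3}<1$, we can fix $Y$ so that every set $S(\wvec,2/R)$ with
$\wvec\in H_{1/R}$ that it misses is small.
If $\vvec$ is clean, then by (\ref{eq:net}) the set $S(\vvec_{1/R},2/R)$ is missed by $Y$
and contains $S(\vvec,3/R)$. So $S(\vvec,3/R)$ is small.

Next, choose the division into groups uniformly at random.
A given small set $S$ has $J$ or more elements in a given group with probability at most
$\binom{|S|}{J}B^{-J}\leq L^{-J}$.
For each $\tau\in\{1/2,1/4,\ldots,8/R\}$, apply this with $J=\lceil35/(\delta\tau^2)\rceil$
to all groups and all small sets of the form $S(\wvec,3\tau/4)$ with $\wvec\in H_{\tau/4}$.
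The probabilities add up to at most
\[
\sum_\tau n\cdot n^{32/\tau^2}\cdot n^{-35/\tau^2}<1 .
\]
Fix a division for which none of these events occurs.

Let $\vvec$ be clean. By (\ref{eq:net}),
\[
S(\vvec,\tau)\subseteq S(\vvec_{\tau/4},3\tau/4)\subseteq S(\vvec,\tau/2)
\subseteq S(\vvec,3/R).
\]
Hence the second set is small, and $S(\vvec,\tau)$ has at most $35/(\delta\tau^2)$
elements in each group. Sorting the correlations into the intervals $(\tau,2\tau]$
and $[0,8/R]$ by absolute value, we get
\[
\sum_{i\in G}|\ip{\vvec}{\yvec^i}|^t\leq m(8/R)^t+\sum_\tau\frac{35}{\delta\tau^2}(2\tau)^3
\leq1+\frac{280}{\delta}.\qedhere
\]
\end{proof}

\subsection{The Network}

We describe two versions of the network together.
Version (a) has the smaller size, and uses $R=L$ and $t=\lceil2/\delta\rceil$.
Version (b) has constant depth, and uses a constant $R$, to be chosen below, and
$t=\lceil\log n/\log(R/8)\rceil$.
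In both, $Y$ and the groups are those of Lemma~\ref{lem:sample}.

\paragraph{State and steps.}
The \emph{state} consists of the input $\uvec$ and a vector $\hvec\in[-1,1]^q$ whose
coordinates are multiples of $L^{-2}$. Initially $\hvec=0$.
We represent $\hvec$ by the array with $2L^2$ columns whose $j$th row has its first
$L^2(1+h_j)$ signs positive and the others negative.
The \emph{residual} $\vvec=(\uvec-\hvec)/2\in[-1,1]^q$ is represented by negating this
array and appending $2L^2$ copies of $\uvec$.

Let $\tau\leq1$ be a positive multiple of $L^{-2}$.
To \emph{attempt a $\tau$-step} with a list of $J$ of the vectors $\yvec^i$, held in nodes,
we look for the first $\yvec$ among them and their negatives with $\ip{\vvec}{\yvec}\geq\tau$.
If there is one, we replace $\hvec$ by $\hvec+\tau\yvec$, with each coordinate clipped
to $[-1,1]$. Otherwise we leave the state unchanged.

An attempt takes $O(JqL^2)$ nodes in constant depth.
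Indeed, each comparison is a single node applied to the products of the array entries with
the coordinates of $\yvec$.
The $k$th sign of the new $j$th row is positive if and only if the old number of positive
signs plus $\tau L^2y_j$ is at least $k$, where $y_j=0$ if no step is made.
This is a unit node if the two bits describing $y_j$ are copied $\tau L^2$ times.

Clipping does not increase the distance to $\uvec$.
So a $\tau$-step lowers $\ip{\uvec-\hvec}{\uvec-\hvec}$, which is initially 1,
by at least $4\tau^2-\tau^2$. Consequently,
\begin{equation}
\label{eq:steps}
\mbox{at most $1/(3\tau^2)$ steps of length at least $\tau$ are ever made.}
\end{equation}

\paragraph{Cleaning.}
This part of the network makes the residual clean.

In version (b), a \emph{round} tests $\ip{\vvec}{\pm\yvec}\geq1/R$ for every $\yvec\in Y$,
with one node per test. It selects a vector by (T3), and attempts a $1/R$-step with it.
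We use $R^2$ rounds, with $O(mL^4)$ nodes in all.

In version (a) we cannot afford a node for each member of $Y$.
Instead we divide $Y$ into $m/L^5$ blocks of $L^9$ vectors.
There are at most $2^q(2L^2+1)^q$ states.
By (\ref{eq:monomial}) and Hoeffding's inequality, there are $A=O(qL^{41})$ monomials
$\omega_a$ of degree 10 such that
\[
\Bigl|\frac1A\sum_a\omega_a(\vvec)\omega_a(\yvec)-\ip{\vvec}{\yvec}^{10}\Bigr|\leq L^{-20}
\]
for all states and all $\yvec\in Y$. Each block $Y'$ gets the single node
\[
\Bigl[\,\sum_a\Bigl(\sum_{\yvec\in Y'}\omega_a(\yvec)\Bigr)\omega_a(\vvec)
\geq\frac{A}{2L^{10}}\Bigr].
\]
Its weights are at most $L^9$ in absolute value, so $L^9$ copies of each $\omega_a(\vvec)$,
shared by all blocks, make them unit weights.
Its weighted sum, divided by $A$, is within $L^{-11}$ of $\sum_{\yvec\in Y'}\ip{\vvec}{\yvec}^{10}$.
Hence some block fires if $\vvec$ is not clean.
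Conversely, for a block that fires this sum is at least $L^{-11}$, so the block contains a
vector with $|\ip{\vvec}{\yvec}|\geq L^{-2}$.
A round selects the first block that fires by (T3), writes out its vectors, and attempts an
$L^{-2}$-step with them.
We use $L^4$ identical rounds. By (\ref{eq:params}), their total size is
\[
L^4\cdot O(qL^{50}+m/L^5)=O(m).
\]

In both versions a round has constant depth, and makes a step whenever $\vvec$ is not clean.
By (\ref{eq:steps}), some round makes no step. At that point $\vvec$ is clean, and the
remaining rounds, being identical to this one, change nothing.

\paragraph{Searching.}
Let $c=\lceil2/\alpha\rceil$. By (\ref{eq:params}), $c$ windows of $\log B$ positions cover
all $d$ positions. Renumber the vectors so that the groups of the first window are those
of Lemma~\ref{lem:sample}. Define the constants
\[
\tau_1=\eta/2,\qquad\tau_{\ell+1}=\tau_\ell^2/(10^4M),
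\]
and let $\tau_*$ be the largest power of $1/2$ not exceeding $\tau_{c+1}$.
They do not depend on $R$.

The search selects a group $G_\ell$ of the $\ell$th window for $\ell=1,\ldots,c$ in turn.
Let $S_\ell=G_1\cap\cdots\cap G_{\ell-1}$, with $S_1$ the set of all indices.
To select $G_\ell$ we use Lemma~\ref{lem:test} with the scores
\[
k_i=\ip{\vvec}{\yvec^i}^t\,[i\in S_\ell].
\]
They are obtained as follows. Take a random monomial $\omega$ of degree $t$, and an
independent random sign for each group of each of the first $\ell-1$ windows.
Let $\phi$ be $\omega(\vvec)$ times the signs of $G_1,\ldots,G_{\ell-1}$.
Let $\psi(i)$ be $\omega(\yvec^i)$ times the signs of the groups of these windows that contain $i$.
Then $\E\,[\phi\,\psi(i)]=k_i$, and by (T2) and (T3) each $\phi$ is computed by $O(t)$ nodes.

We build the network from its input onwards, and take for $Z$ the set of values of
$(\uvec,\hvec,G_1,\ldots,G_{\ell-1})$ that can reach the present point.
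They are determined by $\uvec$, so $|Z|\leq2^q$ and $b=O(q)$.
Put $s=\tau_\ell^t$ and $K=M/s$, and let $G_\ell$ be the first flagged group, selected by (T3).

Suppose that $\vvec$ is clean and that some $i\in S_\ell$ has
$|\ip{\vvec}{\yvec^i}|\geq\tau_\ell$.
Every group $G$ of the $\ell$th window has $\|\kvec_G\|_1\leq M$ by Lemma~\ref{lem:sample},
because $G\cap S_\ell$ lies within one group of the first window.
Hence the group containing $i$ is peaked, and some group is flagged.
The selected group is therefore not silent, and
\[
\|\kvec_{G_\ell}\|_\infty\geq\frac{\|\kvec_{G_\ell}\|^2}{\|\kvec_{G_\ell}\|_1}
\geq\frac{\tau_\ell^{2t}}{10^4M}\geq\tau_{\ell+1}^t .
\]
That is, some $i'\in S_{\ell+1}$ has $|\ip{\vvec}{\yvec^{i'}}|\geq\tau_{\ell+1}$.

After the last window we assemble an index, look up its vector by (T4), and attempt a
$\tau_*$-step with it. By induction on $\ell$,
\begin{equation}
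\label{eq:search}
\mbox{if $\vvec$ is clean and $\max_i|\ip{\vvec}{\yvec^i}|\geq\eta/2$, the search makes a step.}
\end{equation}
The search has constant depth. By Lemma~\ref{lem:test} and (\ref{eq:params}), its size is
\[
O\bigl(t\,\tau_*^{-5t}(m+q\log n)+Bq+qL^2+\sqrt{qn}\bigr)=O\bigl(t\,\tau_*^{-5t}\sqrt{qn}\bigr).
\]
In version (a), $t$ is a constant.
In version (b) we choose $R$ so large that $5\log(1/\tau_*)/\log(R/8)\leq\alpha/2$,
and then $t\,\tau_*^{-5t}=O(n^\alpha)$.

\paragraph{Putting the parts together.}
The network consists of $\tau_*^{-2}$ phases, each a cleaning followed by a search.
A search that makes no step sets a stop bit, which disables all later steps.
By (\ref{eq:steps}) this happens in some phase, and by (\ref{eq:search}) the final $\hvec$
satisfies $|\ip{\uvec-\hvec}{\yvec^i}|<\eta$ for all $i$.

At most $L^4$ steps are made in total, each given by an index, a sign, and one of two lengths.
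So the final $\hvec$ has at most $(4n+1)^{L^4}\leq2^{n^\alpha}$ possible values.
The network is a chain of parts of constant depth, each of which passes on only the state
and the stop bit. Hence (T1) makes it layered at the cost of a constant factor.
There are $O(L^4)$ parts in version (a), and $O(1)$ in version (b).
This proves the following theorem.

\begin{theorem}
\label{thm:surrogate}
Fix $\alpha,\eta\in(0,1)$, and let $n=2^d$ be sufficiently large and $\log n\leq q\leq n^{1-\alpha}$.
For any $\yvec^0,\ldots,\yvec^{n-1}\in\{\pm1\}^q$ there is a unit BTN that maps each
$\uvec\in\{\pm1\}^q$ to an array representing a vector $\hvec(\uvec)\in[-1,1]^q$ with
\[
|\ip{\hvec(\uvec)}{\yvec^i}-\ip{\uvec}{\yvec^i}|\leq\eta\quad\mbox{for all $i$},
\]
and that has at most $2^{n^\alpha}$ different outputs. It can be chosen to have either
\begin{itemize}
\item[(a)] size $O(\sqrt{qn})$ and depth $O(n^\alpha)$, or
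\item[(b)] size $O(n^\alpha\sqrt{qn})$ and constant depth.
\end{itemize}
\end{theorem}

\section{Robust Autoencoders}
\label{sec:auto}

Let $d=\lceil\log n\rceil$. The decoder will be the table of (T4), so it remains to construct
an encoder that maps every $\xvec\in U_i$ to the binary representation of $i$.
We apply the results above with $2^d<2n$ in place of $n$, which affects only constants.

\subsection{Case of Nearly Orthogonal Vectors}
\label{sec:orth}

We begin with a case in which no surrogate is needed.
Suppose that $D\leq n^{1-\eps}$ and $|\ip{\xvec^i}{\xvec^j}|\leq n^{-\eps}$ for $i\neq j$,
where $0<\eps\leq1/4$.
Put $t=\lceil1/\eps\rceil$, and use the scores $k_i(\xvec)=\ip{\xvec}{\xvec^i}^t$
given by (\ref{eq:monomial}), with $Z=\{\pm1\}^D$.
The Gram matrix of the unit vectors $(\xvec^i/\sqrt D)^{\otimes t}$ has off-diagonal entries
at most $1/n$ in absolute value, so its norm is at most 2.
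It follows that $\sum_ik_i(\xvec)^2\leq2$ for every $\xvec$.

Let $B$ be the least power of two with $B\geq\sqrt{n/D}$.
Apply Lemma~\ref{lem:test}, with $s=(2\eps)^t$ and $K=2/s$, to each of $O(1)$ windows that
cover all positions. This takes $O(n/B+D\log n+BD)=O(\sqrt{Dn})$ nodes.
If $\dist(\xvec,\xvec^i)\leq(1/2-\eps)D$ then $k_i(\xvec)\geq s$, so all groups containing $i$
are peaked, and hence flagged.
On the other hand, at most $2\cdot10^4/s^2$ groups of each window are not silent.

Using (T3), we assemble an index from each of the $O(1)$ combinations of flagged groups.
We look up these indices in copies of a table whose $i$th entry is $(i,\xvec^i)$ for $i<n$,
and $(0,\xvec^0)$ otherwise.
With $O(D)$ further nodes we compare the distances from $\xvec$ to the vectors obtained,
and output the index of a closest one. Thus we obtain:

\begin{theorem}
\label{thm:orth}
Let $0<\eps\leq1/4$, $D\leq n^{1-\eps}$, and $|\ip{\xvec^i}{\xvec^j}|\leq n^{-\eps}$ for all $i\neq j$.
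There is a unit BTN autoencoder of constant depth and size $O(\sqrt{Dn})$, with
$\lceil\log n\rceil$ middle nodes, that maps every input within distance $(1/2-\eps)D$ of $X_n$
to a closest vector of $X_n$.
\end{theorem}

By Hoeffding's inequality, almost all sets $X_n$ are nearly orthogonal in this sense when
$D\geq n^{3\eps}$.

\subsection{General Case}
\label{sec:general}

Now let $X_n$ be arbitrary, $0<\rho<1/2$, and $D\leq n^{1-\eps}$.
Put $\alpha=\eps/4$ and, for a small constant $\eta>0$,
\[
\gamma_1=e^{-\rho(1+\eta)}-2\eta,\qquad\gamma_0=e^{-(1-\rho)}+2\eta,\qquad
\lambda=\frac{\ln(1/\gamma_1)}{\ln(\gamma_1/\gamma_0)} .
\]
As $\eta\to0$ we have $\lambda\to\rho/(1-2\rho)$, and hence $(1-\mu)(1+\lambda)\to\mu$ for
$\mu=(1-\rho)/(2-3\rho)$. Fix $\eta<1$ so that
\begin{equation}
\label{eq:eta}
0<\gamma_0<\gamma_1<1,\qquad(1-\mu)(1+\lambda)\leq\mu+\alpha .
\end{equation}

Divide the indices into the classes
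$I_\ell=\{i:(1+\eta)^\ell\leq\Delta_i<(1+\eta)^{\ell+1}\}$, $\ell\geq0$.
Only $O(\log n)$ of them are nonempty.
For each nonempty class we construct a network that, on input $\xvec\in U_j$,
\begin{itemize}
\item raises a flag and outputs $j$ if $j\in I_\ell$;
\item does not raise the flag if $j$ belongs to a lower class.
\end{itemize}
Its behavior for higher classes does not matter.
The encoder runs these networks side by side, and outputs the index supplied by the highest
class whose flag is raised. On $U_j$ this index is $j$.

Fix a class, put $\Delta=(1+\eta)^\ell\leq D$, and let $Q$ be the union of the sets $U_j$ for
$j$ in this class and the lower ones.
For such a $j$, for $\xvec\in U_j$, and for $i\in I_\ell\setminus\{j\}$, we have
\begin{equation}
\label{eq:gap}
\dist(\xvec,\xvec^j)\leq\rho(1+\eta)\Delta,\qquad\dist(\xvec,\xvec^i)\geq(1-\rho)\Delta .
\end{equation}
The second inequality holds because $\dist(\xvec,\xvec^j)\leq\rho\dist(\xvec^i,\xvec^j)$ and
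$\dist(\xvec^i,\xvec^j)\geq\Delta_i\geq\Delta$.
Since $\rho(1+\eta)\leq1$, we also have $|Q|\leq n(eD/\Delta)^\Delta$.
The network for the class has three stages.

\paragraph{Rescaling.}
We use random parities, as in \cite{kushilevitz00}.
Form a set of coordinates by including each one independently with probability
$p=(1-e^{-1/\Delta})/2\leq1/(2\Delta)$, and let $\chi(\xvec)$ be the product of these coordinates
of $\xvec$. Then $\E\,[\chi(\xvec)\chi(\xvec')]=e^{-\dist(\xvec,\xvec')/\Delta}$.
Let $\uvec(\xvec)$ consist of
\[
q=\bigl\lceil2\eta^{-2}\bigl(\ln(8n^2)+\Delta\ln(eD/\Delta)\bigr)\bigr\rceil
=O\bigl(\log n+\sqrt{\Delta D}\bigr)
\]
independent such products, and put $\yvec^i=\uvec(\xvec^i)$.
By Hoeffding's inequality, with probability at least $3/4$,
\begin{equation}
\label{eq:embed}
\bigl|\ip{\uvec(\xvec)}{\yvec^i}-e^{-\dist(\xvec,\xvec^i)/\Delta}\bigr|\leq\eta
\quad\mbox{for all $\xvec\in Q$ and $i\in I_\ell$}.
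\end{equation}
By Markov's inequality, with probability at least $1/2$ the products have at most
$qD/\Delta=O(D\log n)$ factors in total.
Fix a choice with both properties. By (T2), this stage has $O(D\log n)$ nodes.

\paragraph{Passing to a surrogate.}
Since $\log 2^d\leq q\leq n^{1-\alpha}$, Theorem~\ref{thm:surrogate} applies to the vectors
$\yvec^i$, $i\in I_\ell$, repeated so as to form a list of length $2^d$.
Let $\hvec=\hvec(\uvec(\xvec))$.
For $\xvec\in U_j$ with $j$ in this class or a lower one, (\ref{eq:gap}) and (\ref{eq:embed}) give
\begin{equation}
\label{eq:final}
\ip{\hvec}{\yvec^j}\geq\gamma_1\ \mbox{ if $j\in I_\ell$},\qquad
|\ip{\hvec}{\yvec^i}|\leq\gamma_0\ \mbox{ for $i\in I_\ell\setminus\{j\}$}.
\end{equation}

\paragraph{Reading off the index.}
Let $B$ now be the least power of two with $B\geq n^\mu$, and let $m=2^d/B\leq2n^{1-\mu}$.
Since $\mu>1/2$, two windows cover all positions.
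For each of them, apply Lemma~\ref{lem:test} to the indices in $I_\ell$, with the scores
$k_i=\ip{\hvec}{\yvec^i}^t$ and
\[
t=\left\lceil\frac{\ln(100\sqrt m)}{\ln(\gamma_1/\gamma_0)}\right\rceil,\qquad
s=\gamma_1^t,\qquad K=2 .
\]
By (\ref{eq:final}), the scores of the indices other than $j$ in any one group have norm at most
$\sqrt m\,\gamma_0^t\leq s/100$.
So a group that contains $j$ is peaked, and all other groups are silent.
If $j\in I_\ell$, exactly one group of each window is flagged, and we assemble $j$ from these two.
If $j$ is in a lower class, no group is flagged.
The flag of the class is the OR of the flags of the groups.

Here $Z$ is the set of possible surrogates. Thus $b=O(n^\alpha)$, however large $D$ is.
Furthermore, $t=O(\log n)$ and $s^{-2}=O(m^\lambda)$.
By (\ref{eq:eta}), the size of this stage, including its monomials, is
\[
O\bigl(m^{1+\lambda}n^\alpha\log^3n+Bn^\alpha\bigr)=O\bigl(n^{\mu+2\alpha}\log^3n\bigr).
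\]

\medskip

It remains to add up over the classes.
The first stages have $O(D\log^2n)=O(\sqrt{Dn})$ nodes in all, and the third stages have
$O(n^{\mu+\eps})$. Both have constant depth.
The values of $\Delta$ form a geometric progression bounded by $D$, so with version (a) of
Theorem~\ref{thm:surrogate} the second stages have
\[
\sum_\ell O\Bigl(\sqrt n\,\bigl(\sqrt{\log n}+(\Delta D)^{1/4}\bigr)\Bigr)
=O\bigl(\sqrt{Dn}+\sqrt n\log^{3/2}n\bigr)
\]
nodes. With version (b) this is multiplied by $n^\alpha$.
Copying the outputs of the classes to a common layer and choosing among them takes
$O(n^\alpha\log^2n)$ nodes.
Appending the decoder, we arrive at our main result.

\begin{theorem}
\label{thm:main}
Fix $0<\rho<1/2$ and $0<\eps<1$, and let $\mu=(1-\rho)/(2-3\rho)$.
Every set of $n$ binary vectors of dimension $D\leq n^{1-\eps}$ has a $\rho$-robust
autoencoder that is a unit BTN with $\lceil\log n\rceil$ middle nodes.
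It can be chosen to have either
\begin{itemize}
\item[(a)] size $O(\sqrt{Dn}+n^{\mu+\eps})$ and depth $O(n^\eps)$, or
\item[(b)] size $O(n^\eps\sqrt{Dn}+n^{\mu+\eps})$ and constant depth.
\end{itemize}
The constants depend only on $\rho$ and $\eps$.
\end{theorem}

Note that $2\mu-1=\rho/(2-3\rho)$.
Applying Theorem~\ref{thm:main}(a) with $\eps/2$, and combining it with
Theorem~\ref{thm:lower}, gives the following.

\begin{corollary}
\label{cor:tight}
Fix $0<\rho<1/2$ and $\eps>0$, and let $n^{\rho/(2-3\rho)+\eps}\leq D\leq n^{1-\eps}$.
Consider the least $N$ such that every $X_n$ has a $\rho$-robust autoencoder of size at most $N$
with $\lceil\log n\rceil$ middle nodes.
For weights in $\{-1,0,1\}$ we have $N=\Theta(\sqrt{Dn})$.
For arbitrary weights, $N$ is between $\Omega(\sqrt{Dn/\log n})$ and $O(\sqrt{Dn})$.
\end{corollary}

In other words, when $D=n^a$ with $0<a<1$, robustness up to any $\rho<2a/(1+3a)$ is available
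within a constant factor of the size of the decoder in \cite{akutsu21}.

\section{Concluding Remarks}

We have shown that a feed-forward Boolean threshold autoencoder with $O(\sqrt{Dn})$ nodes can
correct adversarial errors in an arbitrary set of vectors, and that for unit weights this size
cannot be improved.

Several questions remain.
We do not know whether the term $n^{\mu+\eps}$, which dominates in low dimension and for $\rho$
close to $1/2$, can be reduced.
We have obtained size $O(\sqrt{Dn})$ and constant depth simultaneously only for nearly orthogonal
vectors.
For arbitrary weights a factor $\sqrt{\log n}$ separates the bounds, and our lower bound on the
encoder does not apply.
Finally, the weights are shown to exist by a probabilistic argument, and it is open whether
training can find a network of this size.

\end{document}
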